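# Random Signs in the Lexicographic Bounding Box: A Superpolynomial Lower Bound for MSWPivot

Claude

*Autonomous unpublished manuscript*

## Abstract

Finschi's lexicographic bounding box turns the subexponential algorithm of Matoušek, Sharir and Welzl into a dual simplex method, MSWPivot, which accepts every linear program. We ask how this method behaves in the sign-invariant model, where the data are fixed and a fair coin decides the direction of each inequality. For every large multiple $d$ of 4 we construct generic data with $d$ variables and $2d$ inequalities on which MSWPivot makes $e^{\Omega(d^{1/3})}$ pivots with probability $1-e^{-\Omega(d)}$. This remains true if we condition on the existence of an optimal solution. In contrast, for all generic data with $n$ inequalities, a parametric dual simplex method in the same box needs at most $d(n-d)$ pivots on average. The lower bound exploits the box and is not claimed for the algorithm without it.

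## 1 Introduction

We consider linear programs with $d$ variables and $n=m+d$ inequalities,

$$\max c^Tx \text{ subject to } Ax\le b,\ x\ge 0, \tag{LP}$$

where $A$ is an $m\times d$ matrix. Our measure of cost is the number of pivots.

Kalai [8] and Matoušek, Sharir and Welzl [12] found randomized pivot rules whose expected number of steps is subexponential. Matoušek [11] showed that the analysis is nearly tight for abstract problems. Friedmann, Hansen and Zwick [7] proved a worst-case lower bound of $2^{\tilde\Omega(n^{1/3})}$ for the rule of [12], also called Random-Facet, on linear programs. The recently announced disproof of the polynomial Hirsch conjecture (see the account in [5]) excludes a polynomial worst case for every simplex rule.

On average, some rules do much better. In the *sign-invariant model* one fixes generic data and reverses each of the $n$ inequalities independently with probability $1/2$. Adler and Megiddo [3], Todd [15], and Adler, Karp and Shamir [2] proved that lexicographic parametric methods then need $O(\min(m,d)^2)$ pivots on average, whatever the data are. This analysis was later carried over to mean payoff games [4]. For a wider family of methods which add the constraints one at a time, the average is bounded by a function of $\min(m,d)$ alone [1].

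Most programs in this model are infeasible or unbounded, so the model calls for an algorithm which needs no assumptions and no given starting basis. For the rule of [12] such an algorithm is due to Finschi [6]. His **MSWPivot** adds the constraints $x_i\le L^i$ with a symbolic large $L$, starts at a corner of this *$L$-box*, and makes at most $e^{4\sqrt{d\ln(n-d+1)}}$ pivots in expectation. On random test problems he observed vastly fewer. The algorithm adds constraints one at a time, and its start is lexicographic. It is therefore natural to ask whether it is polynomial in the sign-invariant model. We have not found this question in the literature.

The answer is no. For suitable generic data with $n=2d$, **MSWPivot** makes $e^{\Omega(d^{1/3})}$ pivots for all but an exponentially small fraction of the signs and of its own random choices (Theorem 14). So the exponent $1/3$ of the worst-case bound in [7] is attained here by almost every sign vector. The box does not force this behaviour: the counting method of [2] gives a quadratic average for another choice of pivots from the same corner (Theorem 15).

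The difficulty is that a worst-case example is only one of $2^n$ sign vectors, and reversing its inequalities destroys it. The key observation is that a variable with two bounds corresponds, in the dual, to a hyperplane which may be crossed in both directions. If its box side is short, the hyperplane has no influence on where the algorithm is heading. Nevertheless the ratio test stops there, whatever the sign of the variable. We tilt such hyperplanes so that each stop reverses many earlier decisions. The reversal is in the spirit of Klee and Minty [9], and the resulting process is a relative of the randomized counter in [7].

## 2 The Sign-Invariant Model

As in [6], let $X=\{1,\dots,d\}$ and $Y=\{d+1,\dots,n\}$. Put $\xi_i=x_i$ for $i\in X$ and $\xi_{d+j}=b_j-A_jx$ for $1\le j\le m$.

**Definition 1 (Generic Data; Signs)** *The data $(A,b,c)$ are* generic *if all square submatrices of $(A\ \ b)$ and of $\binom{A}{c^T}$ are nonsingular. For $\sigma\in\{+1,-1\}^n$ we consider*

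$$\max c^Tx \text{ subject to } \sigma_i\xi_i\ge0 \text{ for all } i\in X\cup Y. \tag{LP$^\sigma$}$$

*In the* sign-invariant model*, the data are fixed and $\sigma$ is uniformly distributed.*

Multiplying rows and columns by their signs brings (LP$^\sigma$) into the form (LP). Its $L$-box is then $0\le\sigma_ix_i\le L^i$. From now on the data are generic, and $L$ is sufficiently large for the given data.

A *basis* is an $m$-subset of $X\cup Y$; we do not count the objective row. By genericity, all basic values and all nonbasic reduced costs of the unboxed problem are nonzero. Hence each basis is optimal for exactly one $\sigma$, and no $\sigma$ has two optimal bases. Thus exactly $\binom nd$ of the programs (LP$^\sigma$) have an optimal solution.

## 3 The Algorithm MSWPivot in Dual Form

We use the standard description of the dual simplex method for bounded variables. For $y\in\mathbb R^m$ let

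$$r_i(y)=A_{\cdot i}^Ty-c_i\quad(i\in X),\qquad r_{d+j}(y)=y_j\quad(1\le j\le m).$$

Then $b^Ty=c^Tx+\sum_i r_i(y)\xi_i$ for all $x$ and $y$. Put $U_i=L^i$ for $i\in X$ and $U_i=\infty$ for $i\in Y$, with $\infty\cdot0=0$. The dual of the boxed problem minimizes the convex function

$$\Phi(y)=b^Ty+\sum_{i=1}^nU_i\max\{0,-\sigma_ir_i(y)\}. \tag{1}$$

The hyperplanes $r_i=0$ with $i$ in a basis $B$ meet in a single point $y^B$, which lies on no other hyperplane $r_i=0$. In the dictionary of $B$, a nonbasic variable $\sigma_i\xi_i$ has the objective coefficient $-\sigma_ir_i(y^B)\ne0$. By the optimality criterion [6, Theorem 12], it is flagged at its upper bound exactly if $\sigma_ir_i(y^B)<0$, and lexicographic tie-breaking is never needed. So the dictionaries of **MSWPivot** correspond to bases with $\Phi(y^B)<\infty$, which we call *admissible*.

If $\xi$ is the current solution of such a dictionary, then for $y$ near $y^B$

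$$\Phi(y)=\Phi(y^B)+\sum_{i\in B}\bigl(\xi_ir_i(y)+U_i\max\{0,-\sigma_ir_i(y)\}\bigr). \tag{2}$$

Fix $i\in B$ and consider the line on which the other functions $r_j$, $j\in B$, vanish. The slopes of $\Phi$ in its two directions are $\sigma_i\xi_i$ and $U_i-\sigma_i\xi_i$. Hence $i$ is *violated* exactly if $\Phi$ decreases in one of them. The pivot on $i$ is the ordinary ratio test: it follows this direction to the first hyperplane, whose variable replaces $i$ in the basis. If there is no such hyperplane, the problem is infeasible.

For $\Phi(y)<\infty$, let $w(y)$ be the largest $i\in X$ with $\sigma_ir_i(y)<0$, and let $w(y)=0$ if there is none.

**Lemma 2 (Slopes)** *Let $B$ be a basis and $y$ a point with $\Phi(y)<\infty$, with $r_j(y)\neq0$ for $j\notin B$, and with $w=w(y)\notin B$. Let $i\in B$ and $r_i(y)=0$. Choose a direction $e$ along which all $r_j$, $j\in B\setminus\{i\}$, are constant and $|r_w|$ decreases (for $w=0$: $b^Ty$ decreases). Then the slope of $\Phi$ at $y$ along $-e$ is positive. The slope along $e$ is negative if $i<w$ or if $\sigma_ir_i$ increases along $e$, and it is positive otherwise.*

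**Proof:** By genericity, $e$ exists and $r_i$ is not constant along it. Apart from the term of $i$, the slope of (1) along $\pm e$ is $\mp\kappa L^w+o(L^w)$ with $\kappa>0$. The term of $i$ adds a positive multiple of $U_i$ in the direction in which $\sigma_ir_i$ decreases, and nothing in the other direction. ■

We call the unmarked variables of [6] *frozen*; both bounds of a frozen variable are ignored. With its first type recursive calls unrolled, the algorithm reads as follows.

**Algorithm MSWPivot:**
**Input:** A frozen set $Z$ and an admissible basis $B\supseteq Z$.
**Output:** An admissible basis containing $Z$ with no violated variable outside $Z$, or "infeasible".

```
begin MSWPivot(Z, B);
  choose a uniformly random order i_1, ..., i_l of B \ Z;
  for j := 1 to l do                        (i_j is released)
    if i_j is violated at B then
      pivot on i_j and update B             (stop if infeasible);
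      B := MSWPivot(Z ∪ {i_(j+1), ..., i_l}, B)   (second type call)
    endif
  endfor;
  return B
end MSWPivot.
```

The main call is **MSWPivot**$(\emptyset,Y)$. The recursive form in [6] draws $i_l$ first, then $i_{l-1}$, and so on. The first $j-1$ rounds of the loop are the first type call made when $i_j$ is drawn. This call has the frozen set $Z\cup\{i_j,\dots,i_l\}$ and the same initial basis.

By (2) and Lemma 2, an admissible basis $B\supseteq Z$ with no violated variable outside $Z$ gives a strict minimum of $\Phi$ on $\{y\mid r_i(y)=0\text{ for }i\in Z\}$. So there is at most one such basis, and we denote it by $\mathrm{opt}(Z)$. If it exists, no call with a frozen set $Z'\supseteq Z$ reports infeasibility. Such a call returns $\mathrm{opt}(Z')$, independently of its random choices.

## 4 Linear Programs with Mirrors

We first define the data and determine the signs in their dictionaries. Then we describe the bases which the algorithm can visit.

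### 4.1 The Data

Let $m=d=4k$. We place the $n=8k$ variables at the *positions* $1,\dots,8k+1$, leaving out $g=6k+1$.

- The positions $1,\dots,6k$ form $k$ *blocks* of six consecutive positions, with the pattern

  *wall, wall, mirror, mirror, wall, wall.*

  These walls are the *inner walls*. The four middle positions are the *core* of the block, so a core consists of a *lower wall*, two mirrors and an *upper wall*.
- The positions $g+1,\dots,8k+1$ are the *outer walls*.

The inner walls are the variables in $Y$. The mirrors have the indices $1,\dots,2k$, so they have the shortest box sides. The outer walls $g+1,g+2,\dots$ have the indices $d,d-1,\dots,2k+1$, in this order. In sections 4 and 5 we name each variable by its position, and "above" and "below" refer to positions.

**Definition 3 (The Data)** *Let $t=(m+1)!$. For $0\le a\le 8k+1$ and $p=(p_0,\dots,p_m)$ put*

$$f_a(p)=\sum_{j=0}^m\varepsilon_{aj}\,t^{aj}p_j,\qquad \varepsilon_{aj}=\begin{cases}(-1)^{\lfloor (a+j)/2\rfloor}&\text{if $a$ is a mirror,}\\ 1&\text{otherwise.}\end{cases}$$

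*On the affine space $f_g=1$, use the $m$ forms of the inner walls as coordinates $y$. Define $A$ and $c$ by $r_a(y)=f_a(p)$ for the mirrors and outer walls. Define $b$ by $f_0(p)=b^Ty+\mathrm{const}$.*

Consider any minor of the matrix $(\varepsilon_{aj}t^{aj})$. By the rearrangement inequality, its diagonal term exceeds each other term in absolute value by a factor of at least $t$. There are fewer than $t$ other terms, so *every minor has the sign of its diagonal term*.

In particular, any $m+1$ of the forms are linearly independent. Hence the data are well defined and generic. By Cramer's rule they are rational, with encoding length polynomial in $d$.

Matrices of this kind realize the oriented matroids of Lawrence and Weinberg [10]. The description of their cells by sign changes is known (see [13]), and we derive the form we need. Put

$$\varphi(a,j)=-\varepsilon_{a,j-1}\varepsilon_{aj}=\begin{cases}(-1)^{a+j}&\text{if $a$ is a mirror,}\\-1&\text{otherwise.}\end{cases}$$

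**Lemma 4 (Signs)** *Let $p\ne0$ be a common zero of $f_{a_1},\dots,f_{a_m}$, where $a_1<\dots<a_m$. Then no $p_j$ vanishes, and $\operatorname{sgn}p_{j-1}=\varphi(a_j,j)\operatorname{sgn}p_j$. If $a$ is another position and exactly $j$ of the $a_i$ lie below it, then $\operatorname{sgn}f_a(p)=\varepsilon_{aj}\operatorname{sgn}p_j$.*

**Proof:** After scaling, $p_j$ is $(-1)^j$ times the minor with rows $a_1,\dots,a_m$ and without column $j$. Hence

$$\operatorname{sgn}p_j=(-1)^j\prod_{i\le j}\varepsilon_{a_i,i-1}\prod_{i>j}\varepsilon_{a_i,i},$$

which gives the first claim. The value $f_a(p)$ is the determinant with rows $a,a_1,\dots,a_m$. Sorting these rows takes $j$ exchanges, and the diagonal term then gives the second claim. ■

### 4.2 A Violation Criterion

The *rank* of an element in a set of positions is its number in increasing order.

**Definition 5 (Profile; Threshold)** *Let $B$ be a basis, and let $p$ be the vector with $f_g(p)=1$ which represents $y^B$. The* profile *of $B$ is*

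$$s_B(a)=\operatorname{sgn}p_{|B\cap[1,a]|}\qquad(0\le a\le 8k+1).$$

*The basis* respects *a wall $a$ if $\sigma_ar_a(y^B)\ge0$. It has the* threshold *$q$ if $q$ is an outer wall above all elements of $B$, and $B$ respects all walls below $q$ but not $q$.*

We say that the profile *changes at $a$* if $s_B(a-1)\ne s_B(a)$. Lemma 4 gives the following facts.

- We have $s_B(g)=+1$.
- The profile changes only at elements of $B$, and it changes at every wall in $B$.
- A wall $a$ is respected if and only if $\sigma_a\in\{s_B(a-1),s_B(a)\}$.

A basis with threshold $q$ is admissible, and $w(y^B)$ is the index of $q$. Let $\tau_B(a)$ be the number of mirrors in $B$ above $a$.

**Lemma 6 (Violation Criterion)** *Let $B$ have a threshold.*

*(i) Every mirror in $B$ is violated.*

*(ii) An outer wall $a\in B$ is violated if and only if $\sigma_a=-s_B(a)$.*

*(iii) An inner wall $a\in B$ is violated if and only if $\sigma_a=(-1)^{\tau_B(a)}s_B(a)$.*

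*The pivot on a violated wall $a$ increases $\sigma_ar_a$.*

**Proof:** Let $q$ be the threshold, and apply Lemma 2 at $y^B$. Mirrors have a smaller index than $q$, which gives (i). A wall $a\in B$ has a larger index than $q$, so it is violated exactly if $\sigma_ar_a$ increases along $e$.

As a vector in $\mathbb R^{m+1}$, the direction $e$ is a common zero of the forms in $S=B\setminus\{a\}\cup\{g\}$. Both $B$ and $S$ lie below $q$, and $|f_q|$ decreases along $e$. So Lemma 4 gives $\operatorname{sgn}e_m=-\operatorname{sgn}p_m$. Let $j$ be the rank of $a$ in $B$. We follow the signs of $e$ and $p$ downwards from the last coordinate.

If $a>g$, the elements above $a$ have the same ranks in $S$ and in $B$. Hence $\operatorname{sgn}f_a(e)=\operatorname{sgn}e_j=-s_B(a)$.

If $a<g$, the element $g$ contributes an additional factor $-1$. The ranks of the elements between $a$ and $g$ drop by one, and this reverses $\varphi$ exactly for the mirrors. Hence $\operatorname{sgn}f_a(e)=\operatorname{sgn}e_{j-1}=(-1)^{\tau_B(a)}s_B(a)$. ■

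The signs of the mirrors do not occur in this criterion.

### 4.3 Regular Bases

Put $\sigma_g=+1$, and let $\Gamma$ be the number of outer walls $a$ with $\sigma_a\ne\sigma_{a-1}$. A set $Z$ of inner walls is *large* if $m-|Z|<\Gamma$.

**Lemma 7 (Optimal Bases)** *If $Z$ is large, then $\mathrm{opt}(Z)$ exists, contains no mirror, and has a threshold $q=q(Z)$ with $\sigma_q\neq\sigma_{q-1}$. Its profile $s$ satisfies $s(a-1)=\sigma_a$ for the inner walls $a\notin Z$, and $s(a)=\sigma_a$ for $g\le a<q$.*

**Proof:** Put $s(g)=s(g-1)=+1$. For $a=g-1,\dots,1$ define

$$s(a-1)=\begin{cases}-s(a)&\text{if }a\in Z,\\ \sigma_a&\text{if $a$ is a wall outside $Z$},\\ s(a)&\text{if $a$ is a mirror.}\end{cases}$$

This produces $l$ changes, where $|Z|\le l\le m$. Since $m-l<\Gamma$, there is an $(m-l+1)$-st outer wall $q$ with $\sigma_q\ne\sigma_{q-1}$. Put $s(a)=\sigma_a$ for $g<a<q$, and keep $s$ constant from then on.

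Now $s$ changes at exactly $m$ positions. They are all walls, and they include $Z$. They form a basis with profile $s$ and threshold $q$. By Lemma 6, no variable outside $Z$ is violated. ■

**Definition 8 (Regular Basis; Good Block)** *Let $Z$ be large. A basis is* $Z$-regular *if it contains $Z$ and respects all walls below $q(Z)$. A block is* good *if the signs of its four walls are $\alpha,\alpha,-\alpha,-\alpha$ for some $\alpha=\pm1$. It is* $Z$-good *if it is good and disjoint from $Z$.*

Think of $p$ as a polynomial, which a wall $a$ evaluates at $t^a$. A good block then traps one root in its core. The next lemma makes this precise.

**Lemma 9 (Structure of Regular Bases)** *Let $Z$ be large and let $B$ be $Z$-regular.*

*(i) $B$ has the threshold $q(Z)$.*

*(ii) $B$ has exactly one element in the core of each $Z$-good block, called its* core element*. There the profile changes from $\alpha$ to $-\alpha$.*

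*(iii) Every basis reached from $B$ by pivots on violated variables outside $Z$ is $Z$-regular.*

**Proof:** Let $q=q(Z)$. Let $v_0<\dots<v_l=q-1$ be the list consisting of $g$ and the walls below $q$ which are not in $Z$. Choose $\hat v_i\in\{v_i-1,v_i\}$ with $s_B(\hat v_i)=\sigma_{v_i}$. The intervals $I_i=(\hat v_{i-1},\hat v_i]$, $1\le i\le l$, are disjoint, and $I_i\cap Z=Z\cap(v_{i-1},v_i)$. Call $I_i$ *odd* if

$$\sigma_{v_{i-1}}\sigma_{v_i}(-1)^{|Z\cap(v_{i-1},v_i)|}=-1.$$

This condition does not depend on $B$. Since the profile changes at every element of $Z$, it says that the profile has an odd number of changes in $I_i\setminus Z$.

To count the odd intervals, take the basis $\mathrm{opt}(Z)$. By Lemma 7 we may choose $\hat v_i=v_i-1$ below $g$ and $\hat v_i=v_i$ otherwise. Then the intervals cover all walls in the list, and each contains only one of them. As $\mathrm{opt}(Z)$ contains no mirror, exactly $m-|Z|$ intervals are odd.

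Now return to $B$. Each odd interval contains an element of $B\setminus Z$ at which $s_B$ changes, and $B\setminus Z$ has only $m-|Z|$ elements. So $B\setminus Z$ consists of exactly one element in each odd interval. In particular $B$ has no element above $\hat v_l$, and $s_B(q)=\sigma_{q-1}=-\sigma_q$. This proves (i).

The four walls of a $Z$-good block are consecutive in the list. Of the three intervals between them, only the middle one is odd. It lies in the core, and the three together cover the core. This proves (ii).

Let $w$ be the index of $q$. By (i), $\Phi(y^B)=O(L^w)$. A basis which fails to respect a wall below $q$ has a value which is infinite or of order at least $L^{w+1}$. Pivots decrease $\Phi$, so (iii) follows. ■

**Lemma 10 (Pivots in a Good Block)** *Let $B$ be $Z$-regular, and let the core element $a$ of a $Z$-good block be a wall.*

*(i) If $a$ is the lower wall, it is violated exactly if $\tau_B(a)$ is odd. If $a$ is the upper wall, it is violated exactly if $\tau_B(a)$ is even.*

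*(ii) If $a$ is violated, the pivot on $a$ replaces it by a mirror of the same block.*

**Proof:** We have $s_B(a)=-\alpha$, so (i) follows from Lemma 6 (iii).

Let $j$ be the rank of $a$. One mirror $\mu$ of the block has $\varphi(\mu,j)=-1$, and the other mirror $\mu'$ has $\varphi(\mu',j)=+1$. Put $B'=B\setminus\{a\}\cup\{\mu\}$. By Lemma 4, the vectors $p$ of $B$ and of $B'$ have the same signs in all coordinates.

Hence a form whose position is outside $B\cup B'$, and not between $a$ and $\mu$, has the same sign at both vertices. The only position which can lie between $a$ and $\mu$ is $\mu'$. Its form has the signs $\varepsilon_{\mu',j-1}\operatorname{sgn}p_{j-1}$ and $\varepsilon_{\mu'j}\operatorname{sgn}p_j$ at the two vertices. These agree, because both factors are reversed.

So no hyperplane separates $y^B$ from $y^{B'}$. At $y^{B'}$, the sign of $r_a$ is $\alpha$ if $a$ is the lower wall and $-\alpha$ if it is the upper wall. In both cases this is $\sigma_a$. By Lemma 6 the pivot moves towards $y^{B'}$, and it stops there. ■

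## 5 Analysis of MSWPivot

We show that a call with many violated core elements contains several further calls of the same kind. Then we show that the main call produces such calls.

### 5.1 Charged Calls

**Definition 11 (Charged Call)** *A call* **MSWPivot**$(Z',B)$ *is* charged *with a set $W$ of blocks if there is a large $Z\subseteq Z'$ such that*

- *$B$ is $Z$-regular, and all its mirrors are in $Z'$;*
- *each block in $W$ is $Z$-good, and its core element is a violated wall outside $Z'$.*

**Lemma 12 (Children)** *Let $Z\subseteq Z'$ with $Z$ large. Suppose that a variable $a$ is released, leaving the frozen set $Z'$, at a $Z$-regular basis $B_1=\mathrm{opt}(Z'\cup\{a\})$. Suppose that $a$ is a violated wall in the core of a $Z$-good block $u$. Then a mirror $\mu$ of $u$ enters the basis.*

*In the second type call which follows, define the* child of $u$ *as the first type call made when $\mu$ is drawn. The child is charged with the set of all $Z$-good blocks below $u$ whose core is disjoint from $Z'$ and whose core element is released before $\mu$ in this second type call.*

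**Proof:** By Lemmas 10 (ii) and 9 (iii), the new basis is $B_2=B_1\setminus\{a\}\cup\{\mu\}$, and it is $Z$-regular. It is the initial basis of the child. All mirrors in $B_1$ are violated, so they lie in $Z'$. Hence all mirrors in $B_2$ are frozen in the child.

Consider a block as described. Its core element in $B_1$ is not frozen. So it is not violated at $B_1$, and it is therefore a wall. The basis $B_2$ has one more mirror above this wall. By Lemma 10 (i), the wall is violated at $B_2$. ■

In a call charged with $W$, Lemma 12 applies to every $u\in W$. Indeed, when the core element of $u$ is released, the current basis is $Z$-regular and has no unfrozen mirror. So it has the same mirrors as the initial basis, and the core element is still violated by Lemma 10 (i). Moreover, the frozen set is a subset of the initial basis. Hence it is disjoint from the core of every block of $W$ whose core element was released earlier.

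**Lemma 13 (Cost of a Charged Call)** *A call charged with at least $R$ blocks makes at least $2^{\lfloor R^{1/3}/132\rfloor}-1$ pivots with probability at least $1/2$.*

**Proof:** Put $\delta=6R^{-1/3}$ and $\ell=\lfloor 1/(22\delta)\rfloor=\lfloor R^{1/3}/132\rfloor$. We may assume $\ell\ge1$. We first prove the following claim.

*A call charged with $\rho\ge R/2$ blocks has, with probability at least $3/4$, four children which are each charged with at least $(1-11\delta)\rho$ blocks.*

Let $C$ consist of the $\lfloor\delta\rho\rfloor$ highest of these blocks, and let $V$ consist of the others. Since $\delta^3\rho\ge108$, we have $|C|\ge\delta\rho/2$.

We generate the relevant orders by independent times, uniform in $[0,1]$. In the call itself, the core element of a block $v$ has the time $T(v)$. In the second type call after $u\in C$, the new mirror has the time $T_u$, and the core element of $v\in V$ has the time $T_u(v)$. Times of frozen variables are ignored. A time is *late* if it exceeds $1-\delta$.

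Call $u\in C$ *lucky* if $T(u)$ and $T_u$ are late and at most $2\delta\rho$ of the times $T_u(v)$ are late. These events are independent for different $u$. By Markov's inequality, each has probability at least $\delta^2/2$. So the number of lucky blocks has a mean $\lambda\ge\delta^3\rho/4\ge27$. By Chebyshev's inequality, it is less than four with probability at most $\lambda/(\lambda-3)^2<1/8$.

By Markov's inequality again, with probability at least $7/8$ at most $8\delta\rho$ of the times $T(v)$, $v\in V$, are late. In that case Lemma 12 shows that the child of each lucky block is charged with at least $\rho-\delta\rho-8\delta\rho-2\delta\rho$ blocks. This proves the claim.

The children are disjoint parts of the run. The output of a call does not depend on its random choices, so the inputs of all children are determined by the choices made outside them. Given those choices, the children are independent calls of **MSWPivot**.

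We now show by induction on $i=0,\dots,\ell$ that a call charged with at least $(1-11\delta)^{\ell-i}R$ blocks makes at least $2^i-1$ pivots with probability at least $1/2$. The case $i=0$ is trivial. For $i\geq1$ the claim applies, because $(1-11\delta)^\ell\ge1/2$. Given four children as in the claim, at least two of them make $2^{i-1}-1$ or more pivots with probability at least $11/16$. Each child is also preceded by a pivot of its own. Since $\frac34\cdot\frac{11}{16}>\frac12$, the induction is complete. ■

### 5.2 The Lower Bound

**Theorem 14 (MSWPivot under Random Signs)** *There is a constant $\gamma>0$ such that the following holds for every sufficiently large $d=4k$ and the generic data of Definition 3, which have $n=2d$. If $\sigma$ is uniformly distributed, then* **MSWPivot** *makes at least $e^{\gamma d^{1/3}}$ pivots on* (LP$^\sigma$) *with probability at least $1-e^{-\gamma d}$, taken over $\sigma$ and the choices of the algorithm. The same holds if $\sigma$ is uniformly distributed among the sign vectors for which* (LP$^\sigma$) *has an optimal solution.*

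**Proof:** The main call releases the inner walls. Generate their order by independent times, uniform in $[0,1]$.

- One of the lowest $\lfloor k/2\rfloor$ blocks is *ready* if it is good and its four walls have times at most $1/20$.
- One of the remaining blocks is a *trigger* if it is good, the upper wall of its core has a time in $(1/20,1/10]$, and its other three walls have times at most $1/20$.

These events are independent for different blocks, and each has probability $\beta=20^{-4}/8$. The number $\Gamma$ is binomial with mean $k$. The number of times at most $1/10$ is binomial with mean $2k/5$. By Chernoff bounds, with probability $1-e^{-\Omega(k)}$ all of the following hold:

- there are at least $\beta k/3$ ready blocks and at least $\beta k/3$ triggers;
- $\Gamma>k/2$;
- at most $k/2$ inner walls have times at most $1/10$.

Fix signs and times with these properties.

Let $u$ be a trigger, and let $a$ and $a'$ be the lower and upper wall of its core. Let $Z$ be the frozen set just after the release of $a'$. Then $Z$ is large, and $u$ and all ready blocks are $Z$-good. By Lemma 7, $\mathrm{opt}(Z)$ exists, so the algorithm has not stopped with infeasibility. By Lemmas 7 and 10 (i), the core element of $u$ in $\mathrm{opt}(Z)$ is $a$.

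Put $B_1=\mathrm{opt}(Z)\setminus\{a\}\cup\{a'\}$. Its profile differs from that of $\mathrm{opt}(Z)$ only at $a,\dots,a'-1$, where it is $\alpha$ instead of $-\alpha$. Hence $B_1$ is $Z$-regular. By Lemma 6, its only violated variable outside $Z$ is $a'$. Therefore $B_1=\mathrm{opt}(Z\cup\{a'\})$, and this is the basis at which $a'$ is released. So Lemma 12 applies.

In the second type call which follows, the mirror takes a uniformly random place among the core elements of the ready blocks. With probability at least $1/2$, the child of $u$ is thus charged with at least $\beta k/6$ blocks. By Lemma 13, this second type call makes $2^{\Omega(k^{1/3})}$ pivots with probability at least $1/4$.

The inputs of these calls are determined by the signs and times which we have fixed. So the calls of different triggers are independent, and all of them fail with probability at most $(3/4)^{\beta k/3}$. This proves the first statement.

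By section 2, (LP$^\sigma$) has an optimal solution with probability $\binom{2d}{d}4^{-d}\ge1/(2d+1)$. Conditioning on this event multiplies the failure probability by at most $2d+1$. The second statement follows after decreasing $\gamma$. ■

## 6 A Parametric Algorithm in the Same Box

We return to arbitrary generic data, and we name variables by their indices again. The following algorithm has the same start, violation test and ratio test as **MSWPivot**. It adapts the parametric constraint-by-constraint method of Adler, Karp and Shamir [2] to the $L$-box, and our analysis follows their counting idea.

**Algorithm ParamPivot:**
**Input:** Generic data and a sign vector $\sigma$.
**Output:** The basis $\mathrm{opt}(\emptyset)$, or "infeasible".

```
begin ParamPivot;
  B := Y;
  for j := 1 to m do                                   (stage j)
    while some i ∈ B with i ≤ d + j is violated do
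      choose such an i whose edge has the largest decrease
        of Φ per unit increase of σ_(d+j) · y_j;
      pivot on i and update B                          (stop if infeasible)
    endwhile
  endfor;
  return B
end ParamPivot.
```

**Theorem 15 (ParamPivot under Random Signs)** *For all generic data and uniformly distributed $\sigma$, the expected number of pivots of* **ParamPivot** *is at most $d(n-d)$.*

**Proof:** Stage $j$ takes place in $E=\{y\mid y_{j+1}=\dots=y_m=0\}$. Put $\eta(y)=\sigma_{d+j}y_j$. We claim that the current vertex always minimizes $\Phi+\theta\eta$ on $E$ for some $\theta>0$.

At the start of the stage this holds for large $\theta$, by (2). Whenever it holds, each edge in $E$ which decreases $\Phi$ increases $\eta$. So the choice of $i$ is well defined, and the largest ratio $\theta'$ satisfies $0<\theta'\le\theta$. No edge in $E$ at the vertex decreases $\Phi+\theta'\eta$, and this function is constant on the chosen edge. By (2) and convexity, all points of the chosen edge minimize it on $E$. This proves the claim. It also shows that each point of a traversed edge minimizes $\Phi$ among the points of $E$ with the same coordinate $y_j$.

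A traversed edge lies on a line $\{y\in E\mid r_i(y)=0\text{ for }i\in S\}$, where $S\subseteq\{1,\dots,d+j-1\}$ and $|S|=j-1$. The other hyperplanes meet this line in $d+1$ points, so it carries $d$ bounded edges. Each is traversed at most once, because $\Phi$ decreases.

Fix one such edge, an interior point $y$ of it, and $w\in\{0,\dots,d\}$. Suppose that the edge is traversed and that $w(y)=w$. Apply Lemma 2 with the basis $S\cup\{d+j,\dots,n\}$. For $i\in S$ the slope along $e$ cannot be negative. Hence $i>w$ and $\sigma_ir_i$ decreases along $e$, which determines $\sigma_i$. For $i\notin S$ with $w<i\le d+j$ we have $\sigma_i=\operatorname{sgn}r_i(y)$.

Thus $S\subseteq\{w+1,\dots,d+j-1\}$, and the $d+j-w$ signs $\sigma_{w+1},\dots,\sigma_{d+j}$ are determined. The expected number of pivots in stage $j$ is therefore at most

$$d\sum_{w=0}^d\binom{d+j-w-1}{j-1}2^{-(d+j-w)}\ \le\ d\sum_{\nu\ge j}\binom{\nu-1}{j-1}2^{-\nu}=d.$$

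There are $m=n-d$ stages. ■

## 7 Final Remarks

For $n=2d$ with $d$ a multiple of 4, the largest sign-invariant average of **MSWPivot** over all generic data lies between $e^{\Omega(d^{1/3})}$ and the bound $e^{O(\sqrt{d\ln d})}$ of [6]. For **ParamPivot** it is at most $d^2$. We do not know the true exponent for **MSWPivot**.

The run of **MSWPivot** depends only on the signs of the minors in Definition 1. So Theorem 14 holds on an open set of data, and it also yields a sign-invariant distribution with a density. A cubical box $0\le\sigma_ix_i\le L$, similar to that of Seidel [11], does not help. If we multiply $A_{\cdot i}$ and $c_i$ by $\Lambda^i$, the weights in (1) become $L\Lambda^i$. For one sufficiently large $\Lambda$, Lemma 2 with $w\ge1$ and Lemma 9 (iii) remain valid, and the lower bound uses nothing else about the weights.

Only the signs are random in our model. The magnitudes and the numbering of the variables are chosen against the algorithm, and the constant $\gamma$ is very small. Theorem 14 therefore makes no prediction for the Kuhn–Quandt problems tested in [6].

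The proof uses two features of **MSWPivot**: the two bounds of a variable are marked together, and a pivot stops at the first hyperplane. It does not cover the abstract algorithm of [12] with the bounds treated as separate constraints, a ratio test which flips bounds, or Random-Facet started at a feasible basis without a box. We leave the sign-invariant behaviour of these variants open.
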